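# Compression under Secure Aggregation: Half of log n Bits per Coordinate, Once per Cohort

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation lets a server learn the sum of $n$ client messages in a finite group, and nothing else. Making room for this sum adds about $\log n$ bits to every transmitted coordinate, which can cancel the benefit of quantization. Whether better compression can avoid this overhead is an open problem in Federated Learning (FL). We prove that it cannot. For every abelian group, every encoder and any amount of interaction, $B$ bits under secure aggregation carry only $O(B/\log n)$ coordinates' worth of Fisher information per client. A scheme that decodes each sum against the previous aggregate matches this bound, including its leading constant, for Gaussian mean estimation: the price of a coordinate is $(\frac12+o(1))\log_2 n$ bits. We also show that a cohort needs to pay this price only once. Stateless clients with arbitrarily dissimilar smooth convex losses can run $T$ iterations at the accelerated rate with $O(d(T+\log n))$ bits each, and the term $d\log n$ is necessary.

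**Keywords:** Federated Learning, Secure Aggregation, Compression, Lower Bounds, Fisher Information.

## 1. Introduction

In FL [1], a server fits a model $x\in\mathbb R^d$ to data held by clients. It works with *cohorts* of $n$ clients. A cohort with losses $f_1,\dots,f_n$ defines the objective

$$f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

Two tools are commonly applied to client uploads. Compression reduces them to a few bits per coordinate, or fewer. Secure aggregation [2] masks them, so that the server learns only their sum in a finite group.

These tools interfere with each other. A masked message is as long as an arbitrary group element, and the group must accommodate the sum of the whole cohort. One-bit updates therefore turn into messages of about $\log_2 n$ bits per coordinate. The survey [3, Sec. 3.5] points out that this overhead may defeat aggressive quantization, and it leaves open the design of compression methods compatible with secure aggregation.

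Counting possible outputs does not resolve the question. A server that already holds a good estimate needs only $O(1)$ new bits per coordinate from the next cohort. It could try to obtain them through wrap-around, sketches, unusual groups, or many adaptive queries of a few bits each.

We determine what such methods can achieve.

- **The overhead is unavoidable.** Theorem 1 bounds the Fisher information of any interactive protocol. The bound is smaller by a factor of order $\log n$ than its counterpart without secure aggregation.
- **Its exact size is $\frac12\log_2 n$.** Theorem 2 matches the bound for Gaussian mean estimation. With $K$ cohorts and $B$ bits per client, in the regime of Corollary 2, the minimax risk is
$$(1+o(1))\,\frac{\sigma^2d}{nK}\,\max\Big\{1,\frac{d\log_2n}{2B}\Big\}.$$
- **It does not have to recur.** When the same cohort is queried repeatedly, Theorem 3 minimizes (1) at the accelerated rate with one payment of $O(d\log n)$ bits and then $O(d)$ bits per iteration on average.

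## 2. Related Work

Without secure aggregation, the cost of distributed estimation is well understood [4, 5, 6]. In the setting above, the risk is of order $\frac{\sigma^2d}{nK}\max\{1,d/B\}$, so $O(1)$ bits per coordinate suffice for the centralized rate. With secure aggregation, [7] combines random rotations with modular wrap-around, and [8, 9] study mean estimation under differential privacy. The bounds in [9] match up to logarithmic factors, and such a factor is the subject of this paper.

The closest lower bounds concern the coin problem in streaming. Computing the majority of $n$ random bits takes $\Omega(\log n)$ memory in one pass [10] and $\Omega((\log n)/p)$ memory in $p$ passes [11], with extensions to several coins. A $p$-step aggregation protocol can be simulated in $p$ passes, so these results give a logarithmic overhead when $p$ is constant. That gain disappears once $p$ reaches $\log n$. Our bound does not depend on the number of steps, holds at every budget, and has the sharp constant. Its proof combines a known comparison of Fisher and mutual information [12] with an interactive version of the entropy increments of independent sums [13].

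Our algorithms use several existing techniques. Encoding for a sum by a group homomorphism goes back to [14], and unwrapping a modular measurement with a prediction appears in [15]. The previous aggregate is used as a common predictor for stateless clients in [16]. We also use gradient differences arranged in a binary tree [17], the accelerated scheme of [18], and the absorption of variance by co-coercivity, as in [19]. Accelerated methods with compression, such as [20], rely on per-client state and do not account for the size of the aggregation group.

## 3. Summation Protocols Overview

We first fix the communication model. It treats secure aggregation as an ideal primitive and ignores the cost of cryptographic setup.

**Definition 1.** Client $i$ holds $Z_i$, which consists of its data and private coins. A seed $U$, independent of all $Z_i$, is public. A *summation protocol* proceeds in steps. At step $t$, the seed and the earlier sums determine whether to stop, and otherwise select a nontrivial finite abelian group $G_t$. Client $i$ computes a message $M_i^t\in G_t$ from $Z_i$, $U$ and the earlier sums. Then $S^t=\sum_iM_i^t$ is announced. The *transcript* is $\Pi=(S^1,S^2,\dots)$, and the *cost* per client is $\sum_t\log_2|G_t|$.

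Clients may keep state and use different encoders, and downloads are free. Randomness shared by only some parties can be included in $U$, so our lower bounds cover it as well.

**Example 1 (one-bit quantization).** Each client reduces every coordinate to one bit, and the server counts the ones. This is a one-step protocol over $\mathbb Z_{n+1}^d$ with cost $d\log_2(n+1)$.

Both of our algorithms use stochastic rounding, $Q(a)=\lfloor a+u\rfloor$ with a fresh uniform $u\in[0,1)$, applied coordinatewise. Its error is centered and lies in an interval of length one.

The first algorithm estimates a mean from a sequence of fresh cohorts. A sum of $n$ rounded values has a range of order $n$, but it fluctuates by only about $\sqrt n$. Given the previous aggregate, a modulus of about $\sqrt n$ therefore identifies it.

**Algorithm 1** (predictive modular averaging, one coordinate)

*Input:* modulus $q$, number of cohorts $N$, warm-up length $J$, resolutions $\Delta_j$, range $r$.

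1. Set $\hat Y_0=0$.
2. For $j=1,\dots,N$:
   - Each client of cohort $j$, holding a sample $X_i$, sends $Q(X_i/\Delta_j)\bmod q$.
   - The server finds the integer $\hat S$ that is congruent to the received sum and closest to $n\hat Y_{j-1}/\Delta_j$.
   - It sets $\hat Y_j=\Delta_j\hat S/n$.
3. Output the average of $\hat Y_{J+1},\dots,\hat Y_N$, clipped to $[-r,r]$.

The second algorithm minimizes (1) with a single cohort. It calls a routine $\mathrm{Sum}(\rho)$, which recovers a sum of vectors in $\mathbb Z^d$ whenever that sum has norm at most $\rho\sqrt d$. The routine costs at most $d\log_2(22\rho)$ bits, however large the individual vectors are (Lemma 4).

Only the first aggregate is a sum of full gradients. Every later one adds a sampled correction to an earlier aggregate. Corrections that will be reused for longer are computed more accurately.

**Algorithm 2** (accelerated descent from earlier aggregates)

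*Input:* smoothness $L$, radius $R$, number of iterations $T$.

1. Set $x_0=y_0=z_0=0$ and $\Delta_0=2LR/(T^2\sqrt d)$. Each client rounds $\nabla f_i(0)/\Delta_0$ to a nearest integer vector. The server obtains their sum by $\mathrm{Sum}(nT^2)$ and multiplies it by $\Delta_0/n$ to get $g_0$.
2. For $t=1,\dots,T$, let $h=h(t)$ be the largest power of two dividing $t$, and set
$$a_t=\frac t{4L},\qquad m=256h^8,\qquad \Delta_t=\frac R{a_t\sqrt{dT}}.$$
   - The server broadcasts $y_{t-h}$ and $y_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_{t-1}$. Let $\delta_i=\nabla f_i(y_t)-\nabla f_i(y_{t-h})$.
   - The seed selects $m$ clients independently and uniformly, with replacement.
   - For $\rho=1,2,4,\dots$, the draws with $\|\delta_i\|>\rho\Delta_t\sqrt d$ are counted in $\mathbb Z_{m+1}$, until the count is zero.
   - Each draw contributes an independent $Q(\delta_i/\Delta_t)$, and the other clients contribute zero. The server obtains the total $\hat S$ by $\mathrm{Sum}(2m\rho)$.
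   - It sets $g_t=g_{t-h}+\Delta_t\hat S/m$.
   - It lets $z_t$ be the projection of $z_{t-1}-a_tg_t$ onto $\{\|z\|\le R\}$, and sets $x_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_t$.
3. Output $x_T$.

Clients store nothing between iterations. The server never uses the identities of the selected clients, so the seed can be hidden from it.

## 4. Analysis

We use one assumption for each of the three results.

**Assumption 1.** The variables $Z_1,\dots,Z_n$ are independent. Each $\xi_i\in\mathbb R^d$ is a function of $Z_i$ with $\mathbb E e^{\langle\lambda,\xi_i\rangle}\le e^{\nu\|\lambda\|^2/2}$ for all $\lambda\in\mathbb R^d$. In particular, $\mathbb E\xi_i=0$.

**Assumption 2.** There are $K$ disjoint cohorts of $n$ clients. Each client holds an independent sample $X_i\sim\mathcal N(\theta,\sigma^2I_d)$, where $\theta\in[-r,r]^d$. Every step of the protocol addresses one cohort, and cohorts may be revisited in any adaptive order.

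**Assumption 3.** Each $f_i$ is convex and $L$-smooth on $\mathbb R^d$, and $f$ has a minimizer $x^\star$ with $\|x^\star\|\le R$.

Assumption 3 places no bound on the dissimilarity of the client gradients. Under Assumption 2, let $\mathcal R(B)$ be the infimum of $\sup_\theta\mathbb E\|\hat\theta-\theta\|^2$ over protocols whose expected cost, averaged over cohorts, is at most $B$ for every $\theta$. Finally, define

$$\ell_n=\max_{M\in\{1,\dots,n\}}\frac{\log_2(M+1)}{1+M/n}.$$

Taking $M=n$ gives $\ell_n\ge\frac12\log_2(n+1)$. Taking $M=\lfloor n/\ln n\rfloor$ gives $\ell_n=(1+o(1))\log_2n$.

We state the lower bound first and the guarantees of the two algorithms after it. All proofs are in Appendix A.

**Theorem 1.** *Under Assumption 1, every summation protocol with expected cost at most $B$ satisfies*

$$\mathbb E\Big\|\mathbb E\Big[\sum_{i=1}^n\xi_i\,\Big|\,U,\Pi\Big]\Big\|^2\le\frac{2\nu nB}{\ell_n}. \tag{2}$$

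When $\xi_i$ is the score of client $i$'s data, the left side is the trace of the Fisher information of the transcript. The theorem thus applies to every regular model with sub-Gaussian scores, such as logistic regression with sub-Gaussian features.

**Corollary 1.** *Under Assumption 2,*

$$\mathcal R(B)\ge\frac{d^2}{\frac{nK}{\sigma^2}\min\{d,\,2B/\ell_n\}+\pi^2d/r^2}. \tag{3}$$

**Theorem 2.** *Under Assumption 2, fix $\gamma\in(0,\frac12]$ and set*

$$J=\Big\lceil\log_2\Big(1+\frac{r\sqrt n}\sigma\Big)\Big\rceil,\qquad \lambda=\sqrt{2.5\ln\frac{8K^24^J}\gamma},\qquad q=\Big\lfloor\frac{6\lambda\sqrt n}\gamma\Big\rfloor+1.$$

*Let $k=\min\{d,\lfloor B/\log_2q\rfloor\}$ and $N=\lfloor Kk/d\rfloor$, and suppose that $N\ge J/\gamma$. Assign $k$ coordinates to each cohort in cyclic order, and run Algorithm 1 on every coordinate with $\Delta_j=\gamma\sigma2^{\max\{J-j,0\}}$. The cost is at most $B$, and for every $\theta$,*

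$$\mathbb E\|\hat\theta-\theta\|^2\le(1+4\gamma)\frac{\sigma^2d}{nN}. \tag{4}$$

**Corollary 2.** *Under Assumption 2, fix $r$ and $\sigma$ and let $n\to\infty$. Suppose that $d$, $B$ and $K$ vary so that*

$$\frac B{\log n}\to\infty,\qquad \frac K{\log n}\min\Big\{1,\frac B{d\log n}\Big\}\to\infty,\qquad \log K=n^{o(1)}.$$

*Then*

$$\mathcal R(B)=(1+o(1))\,\frac{\sigma^2d}{nK}\,\max\Big\{1,\frac{d\log_2n}{2B}\Big\}. \tag{5}$$

In this regime, the centralized risk $\sigma^2d/(nK)$ is reached at $\frac12\log_2n$ bits per coordinate, which is half the cost of Example 1. At any budget $B\le d$, secure aggregation multiplies the optimal risk by $\Theta(\log n)$. Mean estimation is stochastic optimization of the loss $\frac12\|x-X_i\|^2$. Hence (3) also limits every federated optimizer, including those with local steps or error feedback.

**Theorem 3.** *Under Assumption 3, Algorithm 2 has expected cost $O(d(T+\log n))$ and satisfies*

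$$\mathbb Ef(x_T)-f(x^\star)\le\frac{9LR^2}{T^2}. \tag{6}$$

**Corollary 3.** *There is an absolute constant $c>0$ with the following property. If a summation protocol has expected cost at most $B$ and expected error at most $cLR^2$ on every instance of Assumption 3, then $B=\Omega(d\log n)$.*

Aggregating every gradient as in the first line of Algorithm 2 would cost $\Theta(dT\log(nT))$ bits. Theorem 3 turns this product into a sum. For $T\ge\log n$, it uses $O(1)$ bits per coordinate and iteration.

The results have the following limits.

- Corollary 1 concerns disjoint cohorts. We do not treat sums over arbitrary overlapping sets of clients.
- In Theorem 3, we prove that the term $d\log n$ is necessary. We make no such claim for the term $dT$.
- We do not give an efficient decoder for $\mathrm{Sum}$. Algorithm 1 is efficient.
- Most sums in Algorithm 2 have few nonzero contributions. This is allowed by Definition 1, but we claim no differential privacy.

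## 5. Conclusion

The logarithmic overhead of secure aggregation cannot be removed by the choice of group, by the encoder, or by interaction. For Gaussian data, its exact size is $\frac12\log_2n$ bits per coordinate, and decoding against the previous aggregate attains it. The overhead is incurred once for each new cohort. A cohort that returns can continue at the accelerated rate with a constant number of bits per coordinate and no client state.

## Appendix A. Proofs

### A.1 The lower bound

Inequality (2) is linear in the expected cost, so it suffices to prove it for each fixed value of $U$. We fix one and omit it from the notation. Entropy and mutual information are measured in nats.

For $A\subseteq[n]$, let $S_A=(\sum_{i\in A}M_i^t)_t$ be the sequence of partial sums over $A$, and define

$$W_A=(\Pi,S_A),\qquad \xi_A=\sum_{i\in A}\xi_i,\qquad Z_A=(Z_i)_{i\in A}.$$

The numbers $\prod_t|G_t|^{-1}$ sum to at most one over complete transcripts. Indeed, they are the probabilities of those transcripts when the server is fed uniformly random sums. Gibbs' inequality therefore gives

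$$H(\Pi)\le B\ln2. \tag{7}$$

Given $\Pi$, the sequence $S_A$ takes at most $\prod_t|G_t|$ values. Thus $H(W_A)\le2B\ln2$, and all entropies below are finite.

The proof has two parts. An informative transcript forces the partial sums over $m$ clients to reveal about $1/m$ of a nat per coordinate on each of them, for every $m$. The first lemma shows that these amounts add up to at most $H(\Pi)$.

**Lemma 1.** *Let $i_1,\dots,i_n$ be any ordering of the clients, and let $A_m=\{i_1,\dots,i_m\}$. Then*

$$\sum_{m=1}^nI(Z_{i_m};W_{A_m})\le H(\Pi).$$

*Proof.* The messages of client $i_m$ are determined by $Z_{i_m}$ and $\Pi$. They can be added to $S_{A_{m-1}}$ or subtracted from $S_{A_m}$. So, given $Z_{i_m}$, the variables $W_{A_m}$ and $W_{A_{m-1}}$ determine each other and have equal conditional entropy. It follows that

$$I(Z_{i_m};W_{A_m})-I(Z_{i_m};W_{A_{m-1}})=H(W_{A_m})-H(W_{A_{m-1}}).$$

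Both $W_\emptyset$ and $W_{[n]}$ are equivalent to $\Pi$, so the right sides sum to zero.

Next, $W_{A_{m-1}}$ is a function of $\Pi$ and $Z_{A_{m-1}}$. By data processing and the independence of the clients,

$$I(Z_{i_m};W_{A_{m-1}})\le I(Z_{i_m};\Pi,Z_{A_{m-1}})=I(Z_{i_m};\Pi\mid Z_{A_{m-1}}).$$

By the chain rule, these terms sum to $I(Z_{[n]};\Pi)=H(\Pi)$. ∎

**Lemma 2.** *For every partition $\mathcal P$ of the clients,*

$$\mathbb E\|\mathbb E[\xi_{[n]}\mid\Pi]\|^2\le\sum_{A\in\mathcal P}\mathbb E\|\mathbb E[\xi_A\mid W_A]\|^2.$$

*Proof.* Let $W=(S_A)_{A\in\mathcal P}$. A value $w=(s_A)_A$ of positive probability determines a transcript $\pi$. Let $E_A(\pi,s_A)$ be the event that the clients in $A$, when given the sums of $\pi$ as feedback, produce the partial sums $s_A$. This event depends only on $Z_A$. Induction on the steps shows that

$$\{W=w\}=\bigcap_{A\in\mathcal P}E_A(\pi,s_A).$$

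Hence the blocks $Z_A$ are independent given $W$, and the conditional law of $Z_A$ depends on $W$ only through $W_A$.

Write $\mu_A=\mathbb E[\xi_A\mid W]=\mathbb E[\xi_A\mid W_A]$. For distinct blocks, conditional independence gives

$$\mathbb E\langle\mu_A,\mu_{A'}\rangle=\mathbb E\langle\xi_A,\xi_{A'}\rangle=0.$$

Since $\Pi$ is a function of $W$, Jensen's inequality bounds the left side of the lemma by $\mathbb E\|\sum_A\mu_A\|^2=\sum_A\mathbb E\|\mu_A\|^2$. ∎

The next lemma is standard; see, for example, [12].

**Lemma 3.** *For every discrete random variable $W$, we have $\mathbb E\|\mathbb E[\xi_i\mid W]\|^2\le2\nu I(Z_i;W)$.*

*Proof.* Let $\mu_w=\mathbb E[\xi_i\mid W=w]$. The Donsker–Varadhan inequality and Assumption 1 give, for every $\lambda$,

$$\mathrm{KL}(P_{Z_i\mid W=w}\,\|\,P_{Z_i})\ge\langle\lambda,\mu_w\rangle-\nu\|\lambda\|^2/2.$$

Take $\lambda=\mu_w/\nu$ and average over $w$. ∎

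**Theorem 1 (restated).** *Under Assumption 1, expected cost at most $B$ implies $\mathbb E\|\mathbb E[\xi_{[n]}\mid U,\Pi]\|^2\le2\nu nB/\ell_n$.*

*Proof.* Write $F=\mathbb E\|\mathbb E[\xi_{[n]}\mid\Pi]\|^2$ and $H=H(\Pi)$. Let $I_m$ be the average of $I(Z_i;W_A)$ over all sets $A$ of size $m$ and all $i\in A$. Averaging Lemma 1 over orderings gives

$$\sum_{m=1}^nI_m\le H. \tag{8}$$

For $|A|=m$, the Cauchy–Schwarz inequality and Lemma 3 give

$$\mathbb E\|\mathbb E[\xi_A\mid W_A]\|^2\le m\sum_{i\in A}\mathbb E\|\mathbb E[\xi_i\mid W_A]\|^2\le2\nu m\sum_{i\in A}I(Z_i;W_A).$$

The average of the right side over $A$ is $2\nu m^2I_m$.

Partition the clients uniformly at random into $\lfloor n/m\rfloor$ blocks of size $m$ and fewer than $m$ singletons. Averaging Lemma 2 over this partition and using $I_1\le H$, we obtain

$$F\le2\nu\Big(\frac nm\,m^2I_m+mI_1\Big)\le2\nu nm\Big(I_m+\frac Hn\Big).$$

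Divide by $2\nu nm$ and sum over $m=1,\dots,M$. By (8) and $\sum_{m\le M}1/m\ge\ln(M+1)$,

$$\frac{F\ln(M+1)}{2\nu n}\le\Big(1+\frac Mn\Big)H.$$

Now apply (7) and choose the $M$ that attains $\ell_n$. ∎

*Proof of Corollary 1.* Fix $\theta$. The scores $\xi_i=(X_i-\theta)/\sigma^2$ satisfy Assumption 1 with $\nu=\sigma^{-2}$. Let $\Xi$ be the sum of all $nK$ scores, and let $\Pi$ be the full transcript.

The argument of Lemma 2, with the cohorts $C$ as blocks, gives

$$F(\theta):=\mathbb E\|\mathbb E[\Xi\mid U,\Pi]\|^2=\sum_C\mathbb E\|\mathbb E[\xi_C\mid U,\Pi]\|^2.$$

Each term is at most $\mathbb E\|\xi_C\|^2=nd/\sigma^2$.

For a second bound, add the variables $Z_i$ of all clients outside $C$ to the seed. The interaction with $C$ is then a summation protocol with some expected cost $B_C$. Its seed and transcript determine $(U,\Pi)$. By Jensen's inequality and Theorem 1, the term for $C$ is at most $2nB_C/(\sigma^2\ell_n)$. Since $\sum_CB_C\le KB$,

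$$F(\theta)\le\frac{nK}{\sigma^2}\min\{d,2B/\ell_n\}. \tag{9}$$

We finish with the van Trees argument [21]. Clipping $\hat\theta$ to $[-r,r]^d$ cannot increase its error, so we may assume that it is bounded. Draw $\theta$ from the density $p(\theta)=\prod_jr^{-1}\cos^2(\pi\theta_j/(2r))$, and let $\zeta=\nabla\ln p(\theta)$. Then $\mathbb E\|\zeta\|^2=\pi^2d/r^2$. Integration by parts in $\theta$ gives

$$\mathbb E\langle\hat\theta-\theta,\ \Xi+\zeta\rangle=d.$$

Because $\hat\theta-\theta$ is a function of $(\theta,U,\Pi)$, we may replace $\Xi$ by $\mathbb E[\Xi\mid\theta,U,\Pi]$. This vector is centered given $\theta$, so it is uncorrelated with $\zeta$. By Cauchy–Schwarz,

$$d^2\le\mathbb E\|\hat\theta-\theta\|^2\,\big(\mathbb EF(\theta)+\pi^2d/r^2\big).$$

Together with (9), this proves (3). ∎

### A.2 The matching upper bound

**Theorem 2 (restated).** *With the stated parameters, Algorithm 1 has cost at most $B$ and risk at most $(1+4\gamma)\sigma^2d/(nN)$.*

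*Proof.* Each client sends at most $k$ residues modulo $q$, so the cost is at most $B$. The cyclic assignment gives every coordinate at least $N$ distinct cohorts. We fix one coordinate and write $\theta$ for its mean.

Let $s_j=2^{\max\{J-j,0\}}\sigma/\sqrt n$ for $j\ge0$. Then

$$s_0\ge r,\qquad s_{j-1}\le2s_j,\qquad \Delta_j=\gamma\sqrt n\,s_j.$$

Define the aggregates without wrap-around by $Y_0=0$ and $Y_j=\frac{\Delta_j}n\sum_iQ(X_i/\Delta_j)$, where the sum is over cohort $j$. For $j\ge1$, they are independent and have mean $\theta$. By Hoeffding's lemma applied to the rounding, $Y_j-\theta$ is sub-Gaussian with variance proxy

$$\frac{\sigma^2+\Delta_j^2/4}n\le\Big(1+\frac{\gamma^2}4\Big)s_j^2\le1.25\,s_j^2.$$

Let $E$ be the event that $|Y_j-\theta|\le\lambda s_j$ for all $0\le j\le N$. The condition holds surely at $j=0$, because $\lambda\ge1$. Since $N\le K$, a union bound gives

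$$\Pr(E^c)\le2Ke^{-\lambda^2/2.5}=\frac\gamma{4K4^J}.$$

On $E$, every $j\ge1$ satisfies

$$\frac n{\Delta_j}|Y_j-Y_{j-1}|\le\frac{3\lambda\sqrt n}\gamma<\frac q2.$$

By induction, the server recovers every integer sum, and $\hat Y_j=Y_j$. On $E^c$, the squared error is at most $4r^2\le4\cdot4^J\sigma^2/n$.

The mean squared error of this coordinate is therefore at most

$$\frac{(1+\gamma^2/4)\sigma^2}{n(N-J)}+\frac{\gamma\sigma^2}{nK}\le\Big(\frac{1+\gamma^2/4}{1-\gamma}+\gamma\Big)\frac{\sigma^2}{nN}\le(1+4\gamma)\frac{\sigma^2}{nN}.$$

Summing over coordinates completes the proof. ∎

*Proof of Corollary 2.* Let $k^\star=\min\{d,2B/\log_2n\}$. The right side of (5) equals $(1+o(1))\sigma^2d^2/(nKk^\star)$. The hypotheses imply that $Kk^\star/(d\log n)\to\infty$.

In (3), the term $\pi^2d/r^2$ is then negligible, and $\ell_n=(1+o(1))\log_2n$. This gives the lower bound.

For the upper bound, fix $\gamma$. We have $J=O(\log n)$ and $\lambda=n^{o(1)}$, so $\log_2q=(\frac12+o(1))\log_2n$. It follows that $k=(1+o(1))k^\star$ and $N=(1+o(1))Kk^\star/d$. In particular, $N\ge J/\gamma$ for large $n$. Apply Theorem 2, let $n\to\infty$, and then let $\gamma\to0$. ∎

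### A.3 A returning cohort

We first construct $\mathrm{Sum}$ by a Gilbert–Varshamov argument.

**Lemma 4.** *For every $\rho\ge1$, there are a prime $P\le(22\rho)^d$ and a homomorphism $\chi:\mathbb Z^d\to\mathbb Z_P$ that is injective on $\{v\in\mathbb Z^d:\|v\|\le\rho\sqrt d\}$.*

*Proof.* Let $D$ be the set of nonzero integer vectors of norm at most $2\rho\sqrt d$. The unit cubes centered at these vectors are disjoint and lie in a ball of radius $2.5\rho\sqrt d$. A ball of radius $s\sqrt d$ has volume at most $(\sqrt{2\pi e}\,s)^d$, so $|D|\le(11\rho)^d$.

By Bertrand's postulate, there is a prime $P$ with $(11\rho)^d<P\le2(11\rho)^d$. Since $P>2\rho\sqrt d$, no vector of $D$ vanishes modulo $P$. For uniform $c\in\mathbb Z_P^d$, each $v\in D$ thus satisfies $\langle c,v\rangle=0$ with probability $1/P$. As $|D|<P$, some $c$ avoids all these events. Take $\chi(v)=\langle c,v\rangle\bmod P$. ∎

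In $\mathrm{Sum}(\rho)$, each client sends $\chi$ of its vector. The server receives $\chi$ of the sum and inverts it on the ball.

**Theorem 3 (restated).** *Under Assumption 3, Algorithm 2 has expected error at most $9LR^2/T^2$ and expected cost $O(d(T+\log n))$.*

*Proof.* We check the decoding, derive a descent inequality, bound the gradient errors, and then count bits.

*Decoding.* Since $\nabla f(x^\star)=0$, we have $\|\nabla f(0)\|\le LR$. The first integer sum therefore has norm at most

$$n\Big(\frac{LR}{\Delta_0}+\frac{\sqrt d}2\Big)\le nT^2\sqrt d.$$

It is decoded correctly, and $\varepsilon_0=g_0-\nabla f(0)$ satisfies $\|\varepsilon_0\|\le LR/T^2$.

At iteration $t$, each rounded vector has norm at most $(\rho+1)\sqrt d\le2\rho\sqrt d$, so $\hat S$ is also decoded correctly. Define

$$\varepsilon_t=\frac{\Delta_t\hat S}m-\frac1n\sum_i\delta_i,\qquad V_t=\frac1n\sum_i\|\delta_i\|^2.$$

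Conditionally on the earlier iterations, $\varepsilon_t$ is centered and

$$\mathbb E[\|\varepsilon_t\|^2\mid\text{past}]\le\frac{V_t+d\Delta_t^2/4}m. \tag{10}$$

The map $t\mapsto t-h(t)$ clears the lowest nonzero binary digit of $t$. Unrolling the recursion for $g_t$ thus gives

$$e_t:=g_t-\nabla f(y_t)=\varepsilon_0+\sum_{\tau\ge1:\ \tau\le t<\tau+h(\tau)}\varepsilon_\tau. \tag{11}$$

*Descent inequality.* Let $\Gamma_t=\sum_{s\le t}a_s=t(t+1)/(8L)$, so that $a_t/\Gamma_t=2/(t+1)$. Define

$$u_t=\|z_t-z_{t-1}\|^2,\qquad b_t=\frac1n\sum_i\|\nabla f_i(x_{t-1})-\nabla f_i(y_t)\|^2.$$

We have $x_t-y_t=\frac{a_t}{\Gamma_t}(z_t-z_{t-1})$ and $La_t^2/(2\Gamma_t)\le\frac14$. Smoothness then gives

$$\Gamma_tf(x_t)\le\Gamma_{t-1}\big[f(y_t)+\langle\nabla f(y_t),x_{t-1}-y_t\rangle\big]+a_t\big[f(y_t)+\langle\nabla f(y_t),z_t-y_t\rangle\big]+\frac{u_t}4.$$

Every convex $L$-smooth function satisfies

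$$f_i(x)\ge f_i(y)+\langle\nabla f_i(y),x-y\rangle+\frac1{2L}\|\nabla f_i(x)-\nabla f_i(y)\|^2.$$

So the first bracket is at most $f(x_{t-1})-b_t/(2L)$. By convexity, the second is at most $f(x^\star)+\langle g_t-e_t,z_t-x^\star\rangle$. The projection step gives

$$2a_t\langle g_t,z_t-x^\star\rangle\le\|z_{t-1}-x^\star\|^2-\|z_t-x^\star\|^2-u_t.$$

Summing over $t$ and writing $\bar u=\sum_tu_t$, we obtain

$$\Gamma_T\big(f(x_T)-f(x^\star)\big)+\sum_t\frac{\Gamma_{t-1}b_t}{2L}+\frac{\bar u}4\le\frac{R^2}2+\sum_ta_t\langle e_t,x^\star-z_t\rangle. \tag{12}$$

The extra terms on the left control the change in the client gradients. Set

$$w_t=\frac{a_t^2}n\sum_i\|\nabla f_i(y_t)-\nabla f_i(y_{t-1})\|^2,\qquad \bar w=\sum_tw_t.$$

We have $w_1=0$, because $y_1=y_0$. For $t\ge2$, we compare both gradients with $\nabla f_i(x_{t-1})$ and use $\|x_{t-1}-y_{t-1}\|^2=4u_{t-1}/t^2$. This gives

$$w_t\le\frac{t^2b_t}{8L^2}+\frac{u_{t-1}}2\le4\cdot\frac{\Gamma_{t-1}b_t}{2L}+\frac{u_{t-1}}2.$$

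Hence (12) implies

$$\Gamma_T\big(f(x_T)-f(x^\star)\big)+\frac{\bar w}4+\frac{\bar u}8\le\frac{R^2}2+\sum_ta_t\langle e_t,x^\star-z_t\rangle. \tag{13}$$

*Gradient errors.* We substitute (11) into (13). The error $\varepsilon_0$ contributes at most $2R\,\Gamma_T\|\varepsilon_0\|\le R^2/2$.

Fix $\tau\ge1$, let $h=h(\tau)$, and define

$$u_{[\tau]}=\sum_{t=\tau}^{\min\{\tau+h-1,T\}}u_t,\qquad w_{[\tau]}=\sum_{s=\tau-h+1}^{\tau}w_s.$$

Among indices $\tau$ with the same $h$, the ranges of the first kind are disjoint, and so are those of the second kind. Since $h$ runs over powers of two,

$$\sum_\tau\frac{u_{[\tau]}}{h(\tau)}\le2\bar u,\qquad \sum_\tau\frac{w_{[\tau]}}{h(\tau)}\le2\bar w. \tag{14}$$

The error $\varepsilon_\tau$ appears in at most $h$ iterations $t$, and each of them has $a_t\le2a_\tau$. Split $x^\star-z_t$ into $x^\star-z_{\tau-1}$ and $z_{\tau-1}-z_t$. The first part contributes zero in expectation. The second has norm at most $\sqrt{hu_{[\tau]}}$, so it contributes at most

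$$2a_\tau h^{3/2}\|\varepsilon_\tau\|\sqrt{u_{[\tau]}}\le\frac{u_{[\tau]}}{16h}+16h^4a_\tau^2\|\varepsilon_\tau\|^2. \tag{15}$$

Each $\delta_i$ is a sum of $h$ consecutive gradient differences. For $\tau-h<s\le\tau$, we have $\tau\le s+h-1\le hs$, and hence $a_\tau\le ha_s$. By Cauchy–Schwarz,

$$a_\tau^2V_\tau\le h^3w_{[\tau]}. \tag{16}$$

Now use (10), $m=256h^8$ and $a_\tau^2d\Delta_\tau^2=R^2/T$ to get

$$16h^4a_\tau^2\,\mathbb E\|\varepsilon_\tau\|^2\le\frac{\mathbb Ew_{[\tau]}}{16h}+\frac{R^2}{64T}.$$

By (14), the expectations of (15) sum to at most $\mathbb E\bar u/8+\mathbb E\bar w/8+R^2/64$. All iterates lie in a ball, so these expectations are finite and can be absorbed in (13). We conclude that

$$\Gamma_T\big(\mathbb Ef(x_T)-f(x^\star)\big)+\frac{\mathbb E\bar w}8\le\frac{65}{64}R^2.$$

This proves (6), and it also shows that $\mathbb E\bar w\le9R^2$.

*Cost.* The first sum costs at most $d\log_2(22nT^2)=O(d(T+\log n))$ bits. Since $\log_2m=8\log_2(2h)$, iteration $t$ costs at most

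$$(1+\log_2\rho)\log_2(m+1)+d\log_2(44m\rho)=O\big(d\log_2(2h)\,(1+\log_2\rho)\big).$$

If the final $\rho$ exceeds one, then some draw has $\|\delta_i\|>\rho\Delta_t\sqrt d/2$. Bounding the largest squared norm by the sum over all draws, and using (16),

$$\mathbb E\rho^2\le1+\frac{4m\,\mathbb EV_t}{d\Delta_t^2}\le(2h)^{12}\Big(1+\frac{T\,\mathbb Ew_{[t]}}{hR^2}\Big).$$

By Jensen's inequality,

$$\mathbb E\log_2\rho\le6\log_2(2h)+\frac{T\,\mathbb Ew_{[t]}}{hR^2}.$$

At most $T/h$ iterations have a given value of $h$, and their terms $\mathbb Ew_{[t]}$ sum to at most $9R^2$. The expected cost of all iterations is therefore

$$O\Big(dT\sum_{h=1,2,4,\dots}\frac{\log_2^2(2h)}h\Big)=O(dT).\qquad∎$$

*Proof of Corollary 3.* Let $c=1/2500$. Consider Assumption 2 with

$$K=1,\qquad r=\frac R{2\sqrt d},\qquad \sigma^2=\frac{cnR^2}d,$$

and set $f_i(x)=\frac L2\|x-X_i\|^2$. The minimizer of $f$ is the sample mean $\bar X$, and $f(x)-f(\bar X)=\frac L2\|x-\bar X\|^2$. We have $\|\theta\|\le R/2$ and $\mathbb E\|\bar X-\theta\|^2=cR^2$. By Markov's inequality, Assumption 3 fails with probability at most $4c$.

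Run the given protocol, but abort it before its cost exceeds $B/c$. Let $\hat\theta$ be zero after an abort, and otherwise the projection of the output $\hat x$ onto the ball of radius $R$.

With probability at most $5c$, either Assumption 3 fails or the run is aborted. The squared error is then at most $4R^2$. In the remaining case, it is at most $2\|\hat x-\bar X\|^2+2\|\bar X-\theta\|^2$. Thus, for every $\theta$,

$$\mathbb E\|\hat\theta-\theta\|^2\le(20c+4c+2c)R^2=26cR^2.$$

Corollary 1 with budget $B/c$ now gives

$$26cR^2\ge\frac{R^2}{2B/(c^2d\ell_n)+4\pi^2}.$$

Since $1/(26c)-4\pi^2>56$, we obtain $B\ge28c^2d\ell_n=\Omega(d\log n)$. ∎
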